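\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\pr{\mathrm{pr}}
\def\wh{\widehat}
\def\mF{\mathcal F}
\def\mL{\mathcal L}
\def\err{\mathrm{err}}
\def\Err{\mathrm{Err}}

\title{Minimax Limits of Unsupervised Domain Adaptation with\\ Unobservable Source Subpopulations in Many Backgrounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ying} adapt a classifier to an unlabeled target domain when one combination of a binary label and a binary background is absent from the source. They suggest that the approach extends to many-valued or continuous backgrounds. We determine how far any method can go in this direction. Suppose that each of $k$ backgrounds may lack one label in the source. For noise-free labels and the hardest class of $2^d$ classifiers, the minimax target error has order
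\[
1\wedge\Big(\frac d{n_0}+\frac{Wd}{n_1}+\sqrt{\frac{Wdk}{n_0n_1}}\Big),
\]
where $n_1$ and $n_0$ are the source and target sample sizes and $W$ measures overlap. This is the worst case of a finer formula, sharp for given background frequencies, that a single matching rule attains without knowing them. When the classes overlap and an anchor set is known, consistency takes $k^{1-o(1)}$ observations instead of roughly $\sqrt k$. Below that level we compute the exact limiting minimax error for the unobserved mass, which falls in steps at the sample sizes $k^{1/2},k^{2/3},k^{3/4},\dots$. With a continuous background, uniform consistency is impossible even for two classifiers, although the model is identified.
\end{abstract}
\noindent{\bf Key Words:} Unsupervised domain adaptation, Structured missingness, Minimax lower bound, Matching

\section{Introduction}

In unsupervised domain adaptation (UDA), a learner receives labeled source data and unlabeled target data, and is judged on the target. \citet{ying} consider a version in which every observation also carries a background $A$, such as land or water in a photograph of a bird. The law of the features given the label $Y$ and the background is common to the two domains, but one of the four subpopulations $(Y,A)$ never occurs in the source. They express the target predictions through the vector $\beta$ of target subpopulation proportions. For the fully observed background, they estimate these proportions and bound the excess risk in terms of $\|\wh\beta-\beta\|_1$.

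Their invariance assumption is more credible when the background is described in detail: a particular lake rather than ``water'', or a full demographic profile rather than an age group. A detailed description produces many backgrounds, few observations in each, and many empty source cells. The closing discussion of \citet{ying} anticipates multi-level and continuous backgrounds. The costs it lists concern notation, optimization and the number of anchor assumptions. The cost in data is left open.

We find this cost and show that it depends sharply on whether the classes overlap. Our lower bounds apply to all learners. Our upper bounds hold at sample sizes where $\beta$ cannot be estimated at all. The contributions are as follows.
\begin{itemize}
\item For noise-free labels, we obtain the minimax error up to universal constants as a function of the background frequencies, for any number of labels (Theorem~\ref{thm:main}). With $k$ equally likely backgrounds, the new requirement is $n_0n_1\gg k$. Adaptation is therefore possible when almost every background is unseen. No sample size suffices for a continuous background (Corollary~\ref{cor:cont}).
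\item We give one rule that attains this error for all background frequencies. It matches target points to source points with the same background and penalizes the classifier for giving them their partners' labels.
\item For overlapping classes with an anchor set, we find the limiting minimax error for the total unobserved mass, including its constant, and the limiting excess risk up to universal constants (Theorem~\ref{thm:stair}). An arbitrarily small fixed overlap raises the exponent of $k$ needed for consistency from $1/2$ to $1$.
\end{itemize}

\section{Related Work}

\paragraph{Label shift and missing subpopulations}
Label shift is studied by \citet{lipton}, with minimax rates in \citet{maity}, and \citet{garg} allow a new class in the target. \citet{kehrenberg} and \citet{ying} treat missing label--background combinations. To our knowledge, no earlier work gives minimax rates for this problem as the number of backgrounds grows.

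\paragraph{Positive-unlabeled (PU) learning}
A single background that lacks one of two labels is a PU problem. In the noise-free case, \citet{liu} choose, among the classifiers that fit the labeled data, one that assigns the observed label to the fewest unlabeled points. \citet{mansouri} extend this analysis and prove lower bounds. Our terms $d/n_0$ and $Wd/n_1$ are the counterparts of their rates. The term that couples the two samples has no counterpart with one background. Under anchor-type conditions, a single mixture proportion can be estimated at nearly the parametric rate \citep{scott,ramaswamy}. Theorem~\ref{thm:stair} concerns the average of many such proportions.

\paragraph{Spurious correlation and disagreement}
Fitting the source while disagreeing with a spurious predictor on unlabeled data is an idea of \citet{lee} and \citet{pagliardini}. Our rule applies it with the labels of matched source points in place of a fitted predictor. These labels act as noisy complementary labels in the sense of \citet{ishida}.

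\paragraph{Collisions and polynomial approximation}
The closest lower bounds are those of \citet{bendavid} for covariate shift and of \citet{mansouri} for PU learning with a shifted positive class. Both show that the total sample size must reach the square root of the size of the feature space. Their algorithms use a number of unlabeled points at least linear in that size. We use the same birthday mechanism, but under exact conditional invariance and with as few as three feature values, and we match it for all pairs of sample sizes. A product of two sample sizes also governs testing on large alphabets \citep{huang}. \citet{zeng} study treatment effects with many strata and find a related contrast between nearly linear and square-root sample sizes, the latter under homogeneous effects. The tools behind Theorem~\ref{thm:stair}, moment matching and Chebyshev approximation, come from \citet{lepski} and \citet{wuyang}.

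\section{Problem Setup and Notation}\label{sec:setup}

Let $X$ be the features, $Y\in\{0,\dots,K-1\}$ the label with $K\ge2$, and $A\in\{1,\dots,k\}$ the background. Following \citet{ying}, we write $R=1$ for the source and $R=0$ for the target, and set
\[
\alpha_{ya}=\pr(Y=y,A=a\mid R=1),\qquad \beta_{ya}=\pr(Y=y,A=a\mid R=0),\qquad q_a=\sum_y\beta_{ya}.
\]
Every model in this paper satisfies their invariance assumption: given $(Y,A)=(y,a)$, the features have the same law $P_{ya}$ in both domains. The target law of $X$ given $A=a$ is $Q_a$. We write $P(f)=\int f\,dP$ and $q(G)=\sum_{a\in G}q_a$.

We observe $n_1$ i.i.d.\ copies of $(X,Y,A)$ from the source and, independently, $n_0$ i.i.d.\ copies of $(X,A)$ from the target. For a classifier $h(X)$, let $\mL_1(h)$ and $\mL_0(h)$ be its source and target error probabilities. Let $\err_a(h)$ be its target error given $A=a$. A class $\mF$ of classifiers is given, but a learner may be randomized and may return a classifier outside $\mF$.

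A model has \emph{profile} $(u,q)$, where $u_a\ge0$, if its target background frequencies are $q$ and
\begin{equation}\label{eq:profile}
\alpha_{ya}\ge u_a\quad\text{for every $a$ and every label $y$ other than one label $y_a$.}
\end{equation}
The exceptional label $y_a$ is unknown, and it may be absent, rare or common. We call the profile \emph{full} if $(K-1)\sum_au_a=1$. In that case every background lacks its exceptional label in the source. Backgrounds with $q_a=0$ are allowed.

We study two regimes. The first idealizes image problems in which the picture determines the label.

\begin{assumption}[Noise-free labels]\label{ass:real}
Some $h^*\in\mF$ has $\mL_1(h^*)=\mL_0(h^*)=0$.
\end{assumption}

The second takes the incomplete background of \citet{ying}, with their anchor set condition, and divides it into $k$ equally likely parts.

\begin{assumption}[Anchor set]\label{ass:anchor}
$K=2$, the background is uniform in both domains, and $\alpha_{1a}=0$ for all $a$. For a known set $S$ and a known $\gamma\in(0,1)$, we have $P_{1a}(S)=0$ and $P_{0a}(S)\ge\gamma$ for all $a$. The feature space has a point $x_0\in S$ and two distinct points $x_1,x_2\notin S$.
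\end{assumption}

\section{Proposed Methodology}\label{sec:method}

\subsection{The plug-in benchmark}

The direct extension of \citet{ying} estimates $\beta$ and then reweights. A guarantee in terms of $\|\wh\beta-\beta\|_1$ cannot tend to zero when $n_0\le k/2$. To see this, take $q_a=1/k$ and let the target in each background consist entirely of label $0$ or entirely of label $1$, by independent fair coins. At least $k/2$ backgrounds have no target observation, and each adds at least $1/k$ to the expected error. Thus $E\|\wh\beta-\beta\|_1\ge1/2$ for every estimator. Both methods below avoid estimating this vector.

\subsection{Identification}

\begin{lemma}\label{lem:id}
Suppose that, in every background of the target, all labels but at most one have positive source probability. Under Assumption~\ref{ass:real}, the observable laws determine the target law of $(X,Y,A)$. The same holds for a continuous background, with probabilities conditional on $A$, if its target law is absolutely continuous with respect to its source law.
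\end{lemma}

The proof is in Appendix~\ref{app:method}. Under Assumption~\ref{ass:anchor}, put
\[
s_a=P_{0a}(S),\qquad t_a=Q_a(S),\qquad w_a=\pr(Y=0\mid A=a,R=0).
\]
Then $w_a=t_a/s_a$, so this model is identified too.

\subsection{Adaptation by matching}

Algorithm~\ref{alg} is our method for the first regime. Its first penalty discourages a target prediction that equals a partner's label. If the target point comes from a cell that is well represented in the source, all classifiers that fit the source usually treat it alike, and the penalty cancels when they are compared. If it comes from a missing cell, every wrong prediction is a label present in the source, and so risks the penalty.

\begin{algorithm}[ht]
\caption{Matched disagreement.}\label{alg}
\begin{algorithmic}[1]
\State Number the $N_{ya}$ source points of each cell $(y,a)$, and the $M_a$ target points of each background $a$, in their order of sampling. Call their features $X_{yai}$ and $X_{ai}$.
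\State Let $C_{ai}=\{y:N_{ya}\ge i\}$. The \emph{partners} of the target point $X_{ai}$ are the source points $X_{yai}$, $y\in C_{ai}$.
\State Return a minimizer $\wh h$ over $\mF$ of
\[
\Lambda(h)=\sum_{a}\sum_{i\le M_a}\Big[I\{h(X_{ai})\in C_{ai}\}+4\sum_{y\in C_{ai}}I\{h(X_{yai})\ne y\}\Big].
\]
\end{algorithmic}
\end{algorithm}

Each source point is used at most once. Hence the misleading penalties on target points never outnumber the source points that can correct them, however unequal the two samples are.

\subsection{Estimating the unobserved mass}\label{sec:cheb}

Under Assumption~\ref{ass:anchor}, the unobservable subpopulations have total target mass
\[
\theta=\sum_a\beta_{1a}=1-\frac1k\sum_a\frac{t_a}{s_a}.
\]
We replace the ratio by a polynomial. Let $T_r$ be the Chebyshev polynomial of degree $r\ge0$, and define
\[
\rho=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\qquad
\Delta_r=\frac1{2T_r\big(\frac{1+\gamma}{1-\gamma}\big)}=\frac1{\rho^r+\rho^{-r}},\qquad
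\chi_r(s)=2\Delta_r\,T_r\Big(\frac{1+\gamma-2s}{1-\gamma}\Big).
\]
Then $\chi_r(0)=1$ and $|\chi_r|\le2\Delta_r$ on $[\gamma,1]$. The function
\[
g_r(s,t)=t\,\frac{1-\chi_r(s)}s+\frac{\chi_r(s)}2
\]
is a linear combination of the monomials $ts^j$ with $j\le r-1$ and $s^j$ with $j\le r$. Since $t_a=w_as_a$,
\begin{equation}\label{eq:bias}
|g_r(s_a,t_a)-w_a|=|1/2-w_a|\,|\chi_r(s_a)|\le\Delta_r .
\end{equation}
Averages of these monomials can be estimated from observations that share a background.

\begin{lemma}\label{lem:U}
Let Assumption~\ref{ass:anchor} hold, fix $r\ge1$, and let $n_0\le n_1\le k$ and $n_0(n_1/k)^{r-1}\to\infty$. For $0\le j\le r-1$ and functions $f_0,\dots,f_j$ with values in $[0,1]$, the averages
\[
\frac1k\sum_aQ_a(f_0)\prod_{l=1}^jP_{0a}(f_l)\qquad\text{and}\qquad\frac1k\sum_a\prod_{l=0}^jP_{0a}(f_l)
\]
have unbiased estimators whose variances tend to zero uniformly over the model.
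\end{lemma}

The estimators are written out in Appendix~\ref{app:method}. We let $\wh\theta_r$ be the resulting unbiased estimator of $1-k^{-1}\sum_ag_r(s_a,t_a)$.

\section{Theoretical Results}\label{sec:theory}

All results of this section are proved in Appendix~\ref{app:theory}. We begin with noise-free labels. For a profile $(u,q)$, give each background with $q_a>0$ the \emph{effective sample size}
\[
m_a=\min\Big\{n_0,\ \frac{n_1u_a}{q_a},\ n_0n_1u_a\Big\}.
\]
The three entries reflect the supply of target points, of source points, and of source--target pairs. Expressions involving $m_a$ range over backgrounds with $q_a>0$. Define
\begin{equation}\label{eq:eps}
\varepsilon(d)=\sup\big\{\epsilon\in(0,1]:\ q(\{a:m_a\le d/\epsilon\})\ge\epsilon\big\}.
\end{equation}

The following bound does not need Assumption~\ref{ass:real}. Let $\Err(h)$ be the number of target points that have a partner and are misclassified by $h$, plus four times the number of partners misclassified by $h$.

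\begin{proposition}\label{prop:oracle}
For a finite class $\mF$, a model with profile $(u,q)$, and any $h\in\mF$, Algorithm~\ref{alg} satisfies
\[
E\sum_aq_am_a\err_a(\wh h)\le32\log(4|\mF|)+10\,E\,\Err(h).
\]
\end{proposition}

A \emph{$d$-cube} is a family $\{h_\sigma:\sigma\in\{0,1\}^d\}$ for which there are distinct points $x_1,\dots,x_d,o_0,\dots,o_{K-1}$ with $h_\sigma(x_j)=\sigma_j$ and $h_\sigma(o_y)=y$.

\begin{theorem}\label{thm:main}
Let $d,n_0,n_1\ge1$ be integers, and consider the models with profile $(u,q)$ that satisfy Assumption~\ref{ass:real}.
\begin{itemize}
\item[(a)] If $|\mF|\le2^d$, Algorithm~\ref{alg} has $E\mL_0(\wh h)\le68\,\varepsilon(d)$ in every such model.
\item[(b)] If $\mF$ contains a $d$-cube, the profile is full, and $\max_aq_a\le3/4$, then every learner has expected target error at least $\varepsilon(d)/64$ in the worst case over these models.
\end{itemize}
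\end{theorem}

The constants do not depend on the numbers of labels and backgrounds. The learner in (b) may know the profile, whereas Algorithm~\ref{alg} does not use it. Taking the worst profile under an overlap condition gives the rate in the abstract.

\begin{corollary}\label{cor:W}
Let $k\ge4$, $W\ge K-1$, and let $\mF$ be a $d$-cube. Over the models that satisfy Assumption~\ref{ass:real} and \eqref{eq:profile} with $u_a=q_a/W$, the minimax target error lies between $\psi/128$ and $68\psi$, where
\[
\psi=1\wedge\max\Big\{\frac d{n_0},\ \frac{Wd}{n_1},\ \sqrt{\frac{Wdk}{n_0n_1}}\Big\}.
\]
The upper bound holds for every class of at most $2^d$ classifiers.
\end{corollary}

\begin{remark}\label{rem:known}
If the exceptional labels $y_a$ are known, error $O(d/n_0+Wd/n_1)$ is attainable for every $k$. The third term is thus the price of not knowing which subpopulations are missing. The construction behind this term is equally hard for classifiers that see $A$ at test time.
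\end{remark}

For binary labels, the same formula describes every class of finite VC dimension at least three, with no condition on the label frequencies.

\begin{corollary}\label{cor:VC}
Let $K=2$ and $n_0,n_1\ge2$, and let $\mF$ have VC dimension $V\ge3$ and satisfy the usual measurability conditions. Fix source and target background frequencies $p$ and $q$ with $\max_aq_a\le3/4$, and compute $\varepsilon$ with $u=p$. Over all models with these frequencies that satisfy Assumption~\ref{ass:real}, the minimax target error lies between $\varepsilon(V)/192$ and $c\,\varepsilon(V)\log(n_0+n_1)$, for a universal constant $c$.
\end{corollary}

\begin{corollary}\label{cor:cont}
Let $K=2$, and let $A$ be uniform on $[0,1]$ in both domains. There is a class of two classifiers on a three-point feature space for which the minimax target error under Assumption~\ref{ass:real} is at least $1/64$ for all $n_0$ and $n_1$.
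\end{corollary}

By Lemma~\ref{lem:id}, this failure occurs in an identified model.

\begin{remark}\label{rem:noise}
Matching also tolerates noise. Let $K=2$, let the background be uniform on $k$ values in both domains, and let $n_0=n_1=n\le k$. Without Assumption~\ref{ass:real},
\[
E\mL_0(\wh h)\le\min_{h\in\mF}\{20\mL_0(h)+80\mL_1(h)\}+\frac{64k\log(4|\mF|)}{n^2}.
\]
\end{remark}

Proposition~2 of \citet{ying} asks for more than this constant-factor guarantee, namely vanishing excess risk. Our second theorem shows that this is much more expensive, even when the missing cells and the anchor set are known.

\begin{theorem}\label{thm:stair}
Fix $\gamma\in(0,1)$ and an integer $r\ge1$. Let $k\to\infty$ with $n_0\le n_1$ and
\begin{equation}\label{eq:regime}
n_0(n_1/k)^{r-1}\to\infty,\qquad n_0(n_1/k)^{r}\to0 .
\end{equation}
Take suprema over the models of Assumption~\ref{ass:anchor}.
\begin{itemize}
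\item[(a)] We have
\[
\inf_{\wh\theta}\sup E|\wh\theta-\theta|\ \longrightarrow\ \Delta_r=\frac1{\rho^r+\rho^{-r}},
\]
and $\wh\theta_r$ attains this limit.
\item[(b)] Let $\mF$ be a fixed finite class containing classifiers $h_0,h_1$ with $h_b(x_0)=0$, $h_b(x_1)=b$ and $h_b(x_2)=1$. Then
\[
\frac{\Delta_r}6-o(1)\le\inf_{\wh h}\sup\Big\{E\mL_0(\wh h)-\min_{h\in\mF}\mL_0(h)\Big\}\le8\Delta_r+o(1).
\]
The upper bound holds for every fixed finite class.
\end{itemize}
\end{theorem}

For $n_0=n_1=n=\lceil k^\tau\rceil$, condition \eqref{eq:regime} reads $1-1/r<\tau<1-1/(r+1)$. Within such an interval, polynomially more data leave the limiting error for $\theta$ unchanged; see Table~\ref{tab}. Minimax risks are nonincreasing in $n$, and $\Delta_r$ decreases to zero. Consequently, for any sequence $n$, each of the two risks tends to zero if and only if $\liminf\log n/\log k\ge1$.

\begin{table}[ht]
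\centering
\caption{Limiting minimax error for $\theta$ when $\gamma=1/2$ and $n_0=n_1=\lceil k^\tau\rceil$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\tau$ & $(0,1/2)$ & $(1/2,2/3)$ & $(2/3,3/4)$ & $(3/4,4/5)$\\
\midrule
Error & $1/6$ & $1/34$ & $1/198$ & $1/1154$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The lower bound in (a) uses one fixed law for all the $P_{1a}$. It therefore survives any number of additional labeled samples from these cells. So it also limits extensions of Theorem~1 of \citet{ying}, which concerns a background with both labels observed.
\end{remark}

\section{Discussions and Conclusions}

The theorems of \citet{ying} concern two backgrounds, and nothing here contradicts them. Our results describe what an extension to $k$ backgrounds can achieve. A bound through $\|\wh\beta-\beta\|_1$ needs at least of order $k$ target observations. Without noise, any $n\gg\sqrt k$ observations per domain suffice, and this is best possible. With overlapping classes, the exponent for a given accuracy is one of $1/2,2/3,3/4,\dots$ once that accuracy is below $\Delta_1$. Uniform guarantees for a continuous background require a further assumption, such as smoothness in $A$.

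Several questions remain. Corollary~\ref{cor:VC} leaves a logarithmic gap for infinite classes. Theorem~\ref{thm:stair} treats equally likely backgrounds and does not describe the transitions between its steps. Finally, Algorithm~\ref{alg} minimizes a zero-one criterion, and we have studied neither efficient surrogates nor its empirical performance.

\begin{thebibliography}{99}
\bibitem[Ben-David and Urner(2012)]{bendavid} S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. \emph{ALT}, 2012.
\bibitem[Blumer et al.(1989)]{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.
\bibitem[Garg et al.(2022)]{garg} S. Garg, S. Balakrishnan and Z. Lipton. Domain adaptation under open set label shift. \emph{NeurIPS}, 2022.
\bibitem[Huang and Meyn(2012)]{huang} D. Huang and S. Meyn. Classification with high-dimensional sparse samples. \emph{ISIT}, 2012.
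\bibitem[Ishida et al.(2017)]{ishida} T. Ishida, G. Niu, W. Hu and M. Sugiyama. Learning from complementary labels. \emph{NeurIPS}, 2017.
\bibitem[Kehrenberg et al.(2022)]{kehrenberg} T. Kehrenberg, M. Bartlett, V. Sharmanska and N. Quadrianto. Addressing missing sources with adversarial support-matching. arXiv:2203.13154, 2022.
\bibitem[Lee et al.(2022)]{lee} Y. Lee, H. Yao and C. Finn. Diversify and disambiguate: Learning from underspecified data. arXiv:2202.03418, 2022.
\bibitem[Lepski et al.(1999)]{lepski} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem[Lipton et al.(2018)]{lipton} Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. \emph{ICML}, 2018.
\bibitem[Liu et al.(2002)]{liu} B. Liu, W. S. Lee, P. S. Yu and X. Li. Partially supervised classification of text documents. \emph{ICML}, 2002.
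\bibitem[Maity et al.(2022)]{maity} S. Maity, Y. Sun and M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. \emph{JMLR}, 2022.
\bibitem[Mansouri and Ben-David(2025)]{mansouri} F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.
\bibitem[Pagliardini et al.(2023)]{pagliardini} M. Pagliardini, M. Jaggi, F. Fleuret and S. P. Karimireddy. Agree to disagree: Diversity through disagreement for better transferability. \emph{ICLR}, 2023.
\bibitem[Ramaswamy et al.(2016)]{ramaswamy} H. Ramaswamy, C. Scott and A. Tewari. Mixture proportion estimation via kernel embedding of distributions. \emph{ICML}, 2016.
\bibitem[Scott(2015)]{scott} C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. \emph{AISTATS}, 2015.
\bibitem[Timan(1963)]{timan} A. F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
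\bibitem[Wu and Yang(2019)]{wuyang} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 2019.
\bibitem[Ying et al.(2026)]{ying} C. Ying, J. Jin, H. Zhang, Q. Tian, Y. Ma, S. Li and J. Zhao. Unsupervised domain adaptation for binary classification with an unobservable source subpopulation. \emph{TMLR}, 2026. arXiv:2509.20587.
\bibitem[Zeng et al.(2024)]{zeng} Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Take two models with the same observable laws and with labeling rules $h$ and $h'$. Fix a target background $a$ and a label $y$ present there in the source. The law $P_{ya}$ is observable, and both rules equal $y$ almost surely under it. In the first model, the restriction of $Q_a$ to $\{h=y\}$ is a multiple of $P_{ya}$. Hence $Q_a(h=y,h'\ne y)=0$, and by symmetry $Q_a(h'=y,h\ne y)=0$. Of any two distinct labels at least one is present, so $Q_a(h\ne h')=0$. For a continuous background, the argument applies to almost every $a$.
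\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Denote the target points by $(X_i',A_i')$ and the source points by $(X_i,A_i)$. Average
\[
k^j\,I\{A'_{i_0}=A_{i_1}=\dots=A_{i_j}\}\,f_0(X'_{i_0})\prod_{l=1}^jf_l(X_{i_l})
\]
over all $i_0$ and all distinct $i_1,\dots,i_j$. The $j+1$ points all fall in a given background with probability $k^{-j-1}$, so the average is unbiased for the first quantity.

Terms with no common observation are independent. Suppose that two terms share $b\le1$ target points and $c\le j$ source points, with $b+c\ge1$. Their product vanishes unless all $2j+2-b-c$ points have the same background. Its mean is therefore at most $k^{2j}k^{-(2j+1-b-c)}=k^{b+c-1}$. Such pairs form a fraction $O(n_0^{-b}n_1^{-c})$ of all pairs, with a constant depending only on $r$. As $n_0,n_1\le k$, the variance is
\[
O\Big\{\frac1k\max_{b\le1,\,c\le j}\Big(\frac k{n_0}\Big)^b\Big(\frac k{n_1}\Big)^c\Big\}=O\Big\{\frac1{n_0(n_1/k)^{j}}\Big\}=o(1).
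\]
For the second quantity, let half of the source sample play the role of the target sample. The variance is then $O[1/\{n_1(n_1/k)^j\}]$, which tends to zero because $n_1\ge n_0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\begin{lemma}\label{lem:pois}
If $M$ and $N$ are independent Poisson variables with means $\mu$ and $\lambda$, and $0\le t\le1$, then
\[
E\exp\{-t\min(M,N)\}\le\exp\{-t\min(\mu,\lambda,\mu\lambda)/8\}.
\]
\end{lemma}

\begin{proof}
Let $J=\max\{1,\lfloor\mu\wedge\lambda\rfloor\}$, and write each variable as a sum of $J$ i.i.d.\ Poisson variables. Then $\min(M,N)$ is at least the number of indices at which both summands are positive. This number is binomial with $J$ trials and success probability $\pi=(1-e^{-\mu/J})(1-e^{-\lambda/J})$.

Put $\kappa=1-1/e$, so that $1-e^{-v}\ge\kappa(1\wedge v)$ for $v\ge0$. If $\mu\wedge\lambda\ge1$, then $J\pi\ge\kappa^2(\mu\wedge\lambda)/2$. Otherwise $J\pi\ge\kappa^2\min(\mu,\lambda,\mu\lambda)$. The expectation is at most $\{1-\pi(1-e^{-t})\}^J\le\exp(-\kappa tJ\pi)$, and $\kappa^3/2>1/8$.
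\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $Y_{ai}$ be the hidden label of $X_{ai}$, and put
\[
\Lambda^\circ=\sum_{a,i}I\{Y_{ai}\in C_{ai}\},\qquad \mL^m(h)=\sum_aq_am_a\err_a(h).
\]
We first show that every fixed classifier $h$ satisfies
\begin{equation}\label{eq:mgf}
E(3/4)^{\Lambda(h)-\Lambda^\circ}\le4\exp\{-\mL^m(h)/32\}.
\end{equation}

\textbf{One target point and its partners.}
Condition on all backgrounds and on the source labels. The groups formed by a target point and its partners are disjoint, and all their members are independent. Consider a group in background $a$ with label set $C$. Write $\pr_a$ for the target law given $A=a$, and set
\[
b_1=\pr_a\{Y\in C,\ h(X)\ne Y\},\qquad b_2=\pr_a\{Y\notin C,\ h(X)\in C\}.
\]
The target point contributes the factor
\[
E(3/4)^{I\{h(X)\in C\}-I\{Y\in C\}}\le1+b_1/3-b_2/4\le\exp(b_1/3-b_2/4).
\]
By invariance, $b_1\le\sum_{y\in C}P_{ya}(h\ne y)$. Since $1-(3/4)^4>2/3$, the partners contribute at most
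\[
\prod_{y\in C}\{1-\tfrac23P_{ya}(h\ne y)\}\le\exp(-2b_1/3).
\]
The whole group thus contributes at most $\exp\{-(b_1+b_2)/4\}$.

\textbf{Every error involves a label other than $y_a$.}
When $h(X)\ne Y$, charge the error to the label $Y$ if $Y\ne y_a$, and to the label $h(X)$ otherwise. Let $\pi_{ya}$ be the $\pr_a$-probability of an error charged to $y$. Then $\sum_{y\ne y_a}\pi_{ya}=\err_a(h)$. Now $b_1+b_2$ is the probability of an error in which $Y$ or $h(X)$ lies in $C$, so $b_1+b_2\ge\sum_{y\in C,\,y\ne y_a}\pi_{ya}$. The label $y$ belongs to exactly $\min(M_a,N_{ya})$ of the sets $C_{ai}$ with $i\le M_a$. Multiplying over groups gives
\[
E(3/4)^{\Lambda(h)-\Lambda^\circ}\le E\exp(-H/4),\qquad H=\sum_a\sum_{y\ne y_a}\pi_{ya}\min(M_a,N_{ya}).
\]

\textbf{The number of matches.}
Adding observations cannot decrease $H$. A Poisson variable with integer mean is at most that mean with probability at least $1/2$. Hence $E\exp(-H/4)$ is at most four times its value under independent Poisson sample sizes with means $n_0$ and $n_1$. All the counts are then independent and Poisson, with means $n_0q_a$ and $n_1\alpha_{ya}$, and the expectation factors over $a$.

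If $\err_a(h)>0$, apply convexity of the exponential with weights $\pi_{ya}/\err_a(h)$. The factor for $a$ is at most
\[
\max_{y\ne y_a}E\exp\{-\err_a(h)\min(M_a,N_{ya})/4\}\le\exp\{-q_am_a\err_a(h)/32\},
\]
by Lemma~\ref{lem:pois} and \eqref{eq:profile}. This proves \eqref{eq:mgf}.

\textbf{Conclusion.}
Summing over $\mF$ gives
\[
E\exp\big[\mL^m(\wh h)/32-\log(4/3)\{\Lambda(\wh h)-\Lambda^\circ\}\big]\le4|\mF|.
\]
For any $h\in\mF$ we have $\Lambda(\wh h)-\Lambda^\circ\le\Lambda(h)-\Lambda^\circ\le\Err(h)$. Jensen's inequality and $32\log(4/3)<10$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\varepsilon(d)<\epsilon\le1$, the backgrounds with $m_a\le d/\epsilon$ have target mass below $\epsilon$. Hence $\mL_0(h)\le\epsilon+(\epsilon/d)\mL^m(h)$ for every $h$. Letting $\epsilon$ decrease gives
\begin{equation}\label{eq:convert}
\mL_0(h)\le\varepsilon(d)\{1+\mL^m(h)/d\},
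\end{equation}
which is trivial if $\varepsilon(d)=1$. Proposition~\ref{prop:oracle} with $h=h^*$ gives $E\mL^m(\wh h)\le32(d+2)\log2\le67d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\epsilon$ in the set in \eqref{eq:eps}. We construct a prior under which every learner has average error at least $\epsilon/64$. The true rule is $h_\sigma$, with $\sigma$ uniform on $\{0,1\}^d$. Each background lacks a label $y_a\in\{0,1\}$ in the source, and its other cells have source mass $u_a$. These masses sum to one because the profile is full. Unless stated otherwise, $P_{ya}$ is the point mass at $o_y$.

The first two cases use Assouad's argument. Suppose that each $x_j$ has target mass $v$, and that flipping any $\sigma_j$ moves the law of the data by at most $1/2$ in total variation. Then each $\sigma_j$ is guessed wrongly with probability at least $1/4$, so the average error is at least $dv/4$.

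\textbf{Case 1: few target points.}
Suppose $n_0\le4d/\epsilon$. Partition the backgrounds into sets $G_0,G_1$, each of target mass at least $1/4$. To do so, take for $G_0$ a single background of mass at least $1/4$ if there is one, and otherwise add backgrounds until the mass first reaches $1/4$.

Put $v=\epsilon/(16d)$. For $a\in G_y$, let $y_a=y$ and give all target points the label $y$. Let $P_{ya}$ put mass $v/q(G_y)$ on each $x_j$ with $\sigma_j=y$, and the rest on $o_y$. Each $x_j$ has target mass $v$, and the source law does not depend on $\sigma$. A flip moves the law of one target point by $2v$, and $2vn_0\le1/2$. The error is at least $\epsilon/64$.

\textbf{Case 2: few source points.}
Suppose that $G=\{a:q_a>0,\ n_1u_a\le q_ad/\epsilon\}$ has $q(G)\ge\epsilon/2$. Put $b=\epsilon/\{4q(G)\}\le1/2$, and let $y_a=1$ for all $a$. For $a\in G$, let $Q_a$ put mass $b/d$ on each $x_j$ and the rest on $o_0$. For $a\notin G$, let it put all its mass on $o_0$. Label the target by $h_\sigma$, and let $P_{ya}=Q_a(\cdot\mid h_\sigma=y)$ whenever the conditioning event has positive mass.

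The observable target law does not depend on $\sigma$. Since $Q_a(\{o_0\})\ge1/2$, a flip moves $P_{0a}$ by at most $2b/d$ for $a\in G$. It therefore moves the law of the source sample by at most
\[
n_1\sum_{a\in G}u_a\frac{2b}d\le\frac{2b\,q(G)}\epsilon=\frac12 .
\]
Here $v=\epsilon/(4d)$, so the error is at least $\epsilon/16$.

\textbf{Case 3: few pairs.}
Suppose that neither case applies. Then $G'=\{a:m_a\le d/\epsilon\}\setminus G$ has $q(G')\ge\epsilon/2$. For $a\in G'$, the first two entries of $m_a$ exceed $d/\epsilon$. Hence
\[
n_0n_1u_a\le d/\epsilon,\qquad n_1u_a<1/4,\qquad q_a<n_1u_a\epsilon/d<\epsilon/(4d).
\]
Greedy selection gives disjoint blocks $B_1,\dots,B_d\subset G'$ with $\epsilon/(4d)\le q(B_j)\le\epsilon/(2d)$. For each $a\in B_j$, draw an independent fair bit $Z_a$.
\begin{itemize}
\item If $Z_a=1$, set $y_a=\sigma_j$. The target in this background consists entirely of the missing cell, whose law is the point mass at $x_j$.
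\item If $Z_a=0$, set $y_a=1-\sigma_j$. The target in this background has $Y=0$ and $X=o_0$.
\end{itemize}
Outside the blocks, set $y_a=1$ and let the target have $Y=0$ and $X=o_0$. Every model obtained in this way has profile $(u,q)$ and is labeled by $h_\sigma$. The source can reveal $y_a$ and the target can reveal $Z_a$, but only the two together reveal $\sigma_j$.

To make this precise, let the \emph{design} record all sampled backgrounds and all source labels, with the labels $0$ and $1$ merged. The design is independent of $(\sigma,Z)$. Let $I_1$ be the set of backgrounds having a source point labeled $0$ or $1$, and let $I_0$ be the set of backgrounds having a target point. Given the design, the data are a function of $(y_a)_{a\in I_1}$ and $(Z_a)_{a\in I_0}$.

Fix $a\in B_j$. The event that $I_0\cap I_1\cap B_j=\emptyset$ and $a\notin I_1$ has probability at least
\[
1-\sum_{a'\in B_j}(n_0q_{a'})(n_1u_{a'})-n_1u_a\ge1-\frac12-\frac14=\frac14 .
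\]
Condition on a design in this event. The variables
\[
\sigma_j,\qquad (y_{a'})_{a'\in B_j\cap I_1},\qquad (Z_{a'})_{a'\in B_j\setminus I_1}
\]
are independent fair bits, and they are independent of the other blocks. The data and $Z_a$ depend on this list only through its last two parts. Thus $\sigma_j$ is independent of the pair formed by the data and $Z_a$, and $\{Z_a=1,\ \wh h(x_j)\ne\sigma_j\}$ has conditional probability at least $1/4$. It follows that
\[
E\mL_0(\wh h)\ge\sum_j\sum_{a\in B_j}q_a\,\pr\{Z_a=1,\ \wh h(x_j)\ne\sigma_j\}\ge\frac1{16}\sum_jq(B_j)\ge\frac\epsilon{64}.
\]
The argument in this case is unchanged if $\wh h(x_j)$ is replaced by $\wh h(x_j,a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W}]
Here $m_a=\min\{n_0,n_1/W,n_0n_1q_a/W\}$. If $\psi<\epsilon\le1$, then $m_a\le d/\epsilon$ forces $q_a\le Wd/(\epsilon n_0n_1)$. Such backgrounds have total mass at most $Wdk/(\epsilon n_0n_1)<\epsilon$. So $\varepsilon(d)\le\psi$, which gives the upper bound.

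For the lower bound, put $\epsilon=\psi/2$. Give $k-3$ backgrounds the target mass $\epsilon/(k-3)$ each, and two backgrounds the mass $(1-\epsilon)/2$ each, all with $u_a=q_a/W$. Give the last background $q_a=0$ and $u_a=1/(K-1)-1/W$. This profile is full, has $\max_aq_a\le1/2$, and implies the overlap condition. Since $k-3\ge k/4$,
\[
\epsilon\le\max\big\{d/n_0,\ Wd/n_1,\ \sqrt{Wd(k-3)/(n_0n_1)}\big\}.
\]
This says that $m_a\le d/\epsilon$ on the first $k-3$ backgrounds. Hence $\varepsilon(d)\ge\psi/2$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:VC}]
A shattered set of $V$ points provides a $(V-2)$-cube, and every model with the full profile $(p,q)$ has source frequencies $p$. By \eqref{eq:eps}, $\varepsilon(\lambda d)\le\lambda\varepsilon(d)$ for $\lambda\ge1$. So $\varepsilon(V)\le3\varepsilon(V-2)$, and Theorem~\ref{thm:main}(b) gives the lower bound.

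For the upper bound, put $n=n_0+n_1$ and set aside $\lfloor n_0/2\rfloor$ target points and $\lfloor n_1/2\rfloor$ source points. Let $\mF'$ contain one member of $\mF$ for each labeling that $\mF$ induces on their features. Sauer's lemma gives $|\mF'|\le(n+1)^V$. We also use the following bound of \citet{blumer}: for $N$ i.i.d.\ points labeled by a member of $\mF$, the largest error among members consistent with them has expectation $O\{V\log(2N)/N\}$. The member $h^\circ\in\mF'$ that agrees with $h^*$ on the points set aside therefore satisfies
\[
E\{n_0\mL_0(h^\circ)+4n_1\mL_1(h^\circ)\}=O(V\log n).
\]
Run Algorithm~\ref{alg} over $\mF'$ on the remaining data. Every binary model with frequencies $p,q$ has profile $(p/2,q)$, so the new effective sample sizes are at least $m_a/8$. Apply Proposition~\ref{prop:oracle} conditionally on the points set aside, using $E\,\Err(h)\le n_0\mL_0(h)+4n_1\mL_1(h)$. This yields $E\mL^m(\wh h)=O(V\log n)$, and \eqref{eq:convert} with $d=V$ finishes the proof.
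\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Take a $1$-cube, $k\ge\max(2,n_0n_1)$ and $u_a=q_a=1/k$. Then all $m_a\le1$, so $\varepsilon(1)=1$. Replace each observed background $a$ by $(a-U)/k$, with an independent $U$ uniform on $[0,1]$. This turns each discrete model into a continuous model of the stated kind with the same risks. A learner for the continuous problem thus gives one for the discrete problem, to which Theorem~\ref{thm:main}(b) applies.
\end{proof}

\begin{proof}[Proof of Remarks~\ref{rem:known} and~\ref{rem:noise}]
Suppose that the $y_a$ are known. We may assume $n_1\ge W$. Use $N=\min(n_0,\lfloor n_1/W\rfloor)$ target points. Among the classifiers with no source error, choose one that predicts a label other than $y_A$ on the fewest of them. For a fixed $h$, write $\mL_0(h)=b_1+b_2$, where $b_1$ counts errors with $Y\ne y_A$ and $b_2$ those with $Y=y_A$. The overlap condition gives $b_1\le W\mL_1(h)$. By Markov's inequality and the target factor computed for \eqref{eq:mgf}, the probability that $h$ fits the source and scores at least as well as $h^*$ is at most
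\[
\exp\{-n_1\mL_1(h)+N(b_1/3-b_2/4)\}\le\exp\{-N\mL_0(h)/4\}.
\]
A union bound and integration of the tail give expected error $O(d/N)$.

In Remark~\ref{rem:noise}, the model has profile $u_a=1/(2k)$, $q_a=1/k$, so $m_a=n^2/(2k)$. A point is matched only if the other sample contains its background. Given that point, this has probability at most $n/k$. Hence $E\,\Err(h)\le(n^2/k)\{\mL_0(h)+4\mL_1(h)\}$, and Proposition~\ref{prop:oracle} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(a)]
Condition \eqref{eq:regime} implies $n_1/k\to0$. The upper bound follows from \eqref{eq:bias} and Lemma~\ref{lem:U}.

\textbf{Two priors.}
Let $\gamma=z_0<\dots<z_r=1$ be the points at which $\chi_r(z_i)=(-1)^i2\Delta_r$. The Lagrange weights $\ell_i=\prod_{l\ne i}z_l/(z_l-z_i)$ have sign $(-1)^i$ and satisfy
\begin{equation}\label{eq:lagrange}
\sum_i\ell_if(z_i)=f(0)\quad\text{for every polynomial $f$ of degree at most $r$.}
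\end{equation}
Taking $f=\chi_r$ shows that the numbers $2\Delta_r|\ell_i|$ sum to one. Independently for each background, draw an index $i$ with these probabilities. Under the prior $\Pi_\pm$, set
\[
s_a=z_i,\qquad w_a=\frac{1\pm(-1)^i}2,\qquad P_{0a}=s_a\delta_{x_0}+(1-s_a)\delta_{x_1},\qquad P_{1a}=\delta_{x_1}.
\]
These models satisfy Assumption~\ref{ass:anchor}. The prior means $\theta_\pm$ of $\theta$ differ by $2\Delta_r\sum_i\ell_i=2\Delta_r$. By independence, $E_\pm|\theta-\theta_\pm|\le k^{-1/2}$.

\textbf{The priors cannot be told apart.}
Condition on all sampled backgrounds, whose law does not depend on the prior. The data from different backgrounds are then independent under each mixture. In a background without target points, the likelihood depends only on $s_a$, which has the same law under both priors. In a background with at most $r$ points in total, the likelihood is a polynomial $F(s_a,t_a)$ of total degree at most $r$. By \eqref{eq:lagrange},
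\[
E_+F-E_-F=2\Delta_r\sum_i\ell_i\{F(z_i,z_i)-F(z_i,0)\}=0 .
\]
So the conditional laws agree unless some target point shares its background with $r$ other points. The total variation distance $\eta$ between the mixtures is therefore at most $n_0\{(n_0+n_1)/k\}^r\le2^rn_0(n_1/k)^r$, which tends to zero. For any estimator,
\[
E_+|\wh\theta-\theta_+|+E_-|\wh\theta-\theta_-|\ge2\Delta_r(1-\eta).
\]
Its worst-case risk is thus at least $\Delta_r(1-\eta)-k^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(b)]
\textbf{Upper bound.}
We have $\err_a(h)=Q_a(1-h)+w_a\{2P_{0a}(h)-1\}$ and $w_aP_{0a}(hI_S)=Q_a(hI_S)$. Therefore
\[
\mL_0(h)-\theta=\frac1k\sum_a\big\{Q_a(hI_S)-Q_a(hI_{S^c})+2w_aP_{0a}(hI_{S^c})\big\}.
\]
Let $\widetilde\mL(h)$ be the right side with $w_a$ replaced by $g_{r-1}(s_a,t_a)$. It is a fixed linear combination of averages covered by Lemma~\ref{lem:U}. Since $\mF$ is finite, minimizing its estimate yields $\wh h$ with $E\widetilde\mL(\wh h)\le\min_\mF\widetilde\mL+o(1)$, uniformly over the model.

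By \eqref{eq:bias} and $P_{0a}(S^c)\le1-\gamma$, the replacement changes the difference between the risks of any two classifiers by at most $2(1-\gamma)\Delta_{r-1}$. Finally, $T_r(x)\le2xT_{r-1}(x)$ for $x\ge1$, which gives $(1-\gamma)\Delta_{r-1}\le4\Delta_r$.

\textbf{Lower bound.}
We use two classical facts. First, the error of best uniform approximation of $1/s$ on $[\gamma,1]$ by polynomials of degree at most $j$ is $(1-\gamma)\rho^j/(2\gamma)$. This is Chebyshev's formula \citep[Section~2.11]{timan} after an affine change of variable. Second, if a continuous function on a compact interval has best approximation error $\mathcal E$ at degree $j$, there are two probability measures on the interval, with equal moments up to order $j$, under which its means differ by $2\mathcal E$ \citep{lepski,wuyang}. Thus there are laws $\nu_+,\nu_-$ on $[\gamma,1]$ with equal moments up to order $r-1$ and
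\[
\int s^{-1}\,d(\nu_+-\nu_-)=(1-\gamma)\rho^{r-1}/\gamma .
\]

Let $P_{0a}=s_a\delta_{x_0}+(1-s_a)\delta_{x_1}$, and consider two types of background. An \emph{active} one has $w_a=\gamma/s_a$ and $P_{1a}=\delta_{x_1}$, so that $Q_a=\gamma\delta_{x_0}+(1-\gamma)\delta_{x_1}$. An \emph{inactive} one has $w_a=0$ and $P_{1a}=Q_a=\delta_{x_2}$. The difference $\err_a(h_1)-\err_a(h_0)$ is zero in an inactive background. In an active one it is $\phi(s_a)$, where $\phi(s)=2\gamma/s-1-\gamma$. As $\phi$ maps $[\gamma,1]$ onto $[-(1-\gamma),1-\gamma]$, we can choose $s^\circ\in[\gamma,1]$ with $\phi(s^\circ)=-\{\nu_+(\phi)+\nu_-(\phi)\}/2$.

Under the prior $\Pi_\pm$, each background independently takes one of three forms with equal probability: active with $s_a\sim\nu_\pm$, inactive with $s_a\sim\nu_\mp$, or active with $s_a=s^\circ$. Then $D=\mL_0(h_1)-\mL_0(h_0)$ has prior mean $\pm\zeta$, where $\zeta=(1-\gamma)\rho^{r-1}/3$, and variance at most $1/k$.

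Condition again on the sampled backgrounds. The marginal law of $s_a$ is the same under both priors, so backgrounds without target points carry no information. In a background with at most $r-1$ source points, the likelihood is a polynomial of degree at most $r-1$ in $s_a$, times a factor that depends only on the type. Its mean is also the same under both priors. The mixtures are thus within total variation distance $\eta\le n_0(n_1/k)^r$, which tends to zero.

In these models $x_0$ always has label $0$ and $x_2$ always has label $1$. So any classifier $h$ has $\mL_0(h)\ge\mL_0(h_{h(x_1)})$. Its excess risk is therefore at least $D\,I\{h(x_1)=1\}$, and also at least $-D\,I\{h(x_1)=0\}$. Use the first bound under $\Pi_+$ and the second under $\Pi_-$. The average excess risk of any learner is then at least $\zeta(1-\eta)/2-k^{-1/2}$. Since $1-\gamma=\rho(1+\sqrt\gamma)^2\ge\rho$, we have $\zeta/2\ge\rho^r/6\ge\Delta_r/6$.
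\end{proof}

\end{document}
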